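\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ReLU}{ReLU}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sparse coding and deep encoders: the optimal error at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{sparse coding} one observes $y=Ax\in\R^n$, where $A\in\R^{n\times h}$ is an overcomplete incoherent dictionary, and wants the sparse vector $x$. We determine how well a neural encoder with $L$ layers can do this, for every $L$, when $x$ is random and both $n$ and the sparsity are proportional to $h$. The weights, biases and Lipschitz activations may depend on $A$ in any way. We require only that the widths are $O(h)$ and the weight matrices have bounded operator norm. For polynomially small coherence, both bounds can be relaxed by a small power of $h$.

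We prove that the smallest achievable mean squared error is asymptotically given by an explicit scalar recursion, and likewise the smallest error in recovering the support. ReLU networks that unroll orthogonal approximate message passing attain these errors, and every encoder with nearly optimal squared error computes nearly the same function. The results hold for Gaussian dictionaries and for every incoherent unit-norm tight frame. They give a strict separation between depths $L$ and $L+1$ for all $L$, the depth needed for a given accuracy with its leading constant, and a sharp threshold beyond which no fixed depth succeeds.
\end{abstract}

\section{Introduction}

A basic aim of the theory of neural networks is to say what an additional layer is worth. The classical depth separations \cite{ES,Tel} use functions constructed for the purpose, and extending them to well-behaved functions at larger depths meets barriers from circuit complexity \cite{VRPS}. For statistical tasks that networks are trained on, one would like to know the best error achievable at each depth.

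We take up this question for \emph{sparse coding} \cite{OF}, where the data are $y=Ax$ with $x$ sparse. Rangamani et al.\ \cite{R} proved that when $x$ is very sparse, one layer of ReLU gates with weights near $A^\top$ recovers its support. They also showed that the squared loss of the resulting autoencoder is nearly critical there. They closed by asking whether, and in what way, deeper architectures do better sparse coding. The question has gained weight now that sparse autoencoders are used to extract features from language models. The limits of their one-layer encoders have been established in several senses \cite{BHK,OGK,GKP} and observed in experiments \cite{BP}.

Deep encoders are usually obtained by unrolling an iterative algorithm and training its weights \cite{GL}. Their error can decrease geometrically with depth \cite{CLWY}. The lower bounds we know of constrain the form of the network. Liu et al.\ \cite{ALISTA} treat unrolled soft thresholding. Celentano, Montanari and Wu \cite{CMW,MW} prove that Bayes-optimal approximate message passing (AMP) is the best method that accesses a Gaussian $A$ only through multiplication by $A$ and $A^\top$. For spiked matrix models there are analogous results that allow spectral functions of the data \cite{DLM} or low-degree polynomials \cite{MWe}. These arguments rely on the randomness of the matrix. They do not apply to a general trained network, whose weights may result from an unlimited amount of computation on $A$ and whose neurons need not correspond to coordinates of $x$.

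\textbf{The main result of this paper is the exact asymptotic error of the best encoder of each depth, among all networks of linear width with bounded layers, however their weights depend on the dictionary.}

The network that attains the optimum is not new. It is turbo compressed sensing \cite{MYP}, also known as orthogonal or vector AMP \cite{MP,RSF}. Its error was computed for rotationally invariant matrices in \cite{RSF,Tak}, and universality theorems for wider random ensembles appear in \cite{DLS,WZF}. Our contribution is the converse, that no other network of the same depth is better. The proof treats $A$ as deterministic and uses only the randomness of $x$. Its tools are Gaussian integration by parts and second-derivative estimates in the spirit of Chatterjee's second-order Poincar\'e inequality \cite{Cha,NP}.

\subsection{A motivating observation about trained networks}

Borgerding, Schniter and Rangan \cite{BSR} unrolled vector AMP and trained its parameters by backpropagation. Training essentially returned the parameters that message passing prescribes. (For AMP with trainable denoisers, a theorem of this kind is proved in \cite{KSCE}.) One might suspect that a less constrained architecture or a better optimizer would find something better. Our results show that, within the class above, there is nothing better to find.

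For example, let $h=2n$, let a tenth of the coordinates of $x$ be nonzero, and draw their values uniformly from $[1,10]$, the range used in the simulations of \cite{R}. Then the factor by which one more layer reduces the optimal mean squared error tends to exactly $9$.

\section{The neural architectures and the distributional assumptions}

An \emph{encoder of depth $L\ge1$} computes
\begin{equation}\label{net}
u_0=y,\qquad u_t=\sigma_t(W_tu_{t-1}-\epsilon_t)\quad(1\le t\le L),\qquad \hat x=W_{L+1}u_L-\epsilon_{L+1}.
\end{equation}
The map $\sigma_t$ acts coordinatewise, and each neuron may have its own $1$-Lipschitz activation. For $\Lambda\ge1$, let $\N(L,\Lambda)$ be the class of such encoders whose hidden layers have at most $\Lambda h$ neurons and whose matrices have operator norm $\|W_t\|\le\Lambda$. The biases $\epsilon_t$ are unrestricted. Identity activations are allowed, so skip connections are covered. No decoder or training procedure is assumed.

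\paragraph{Assumptions on the sparse code.}
The coordinates of $x\in\R^h$ are independent copies of a random variable $X$. It equals $0$ with probability $1-\rho\in(0,1)$ and otherwise lies in $[a,b]$, where $0<a\le b$. The results also hold when the support is a uniformly random set of size $\lfloor\rho h\rfloor$ (see Section~\ref{proxy}). This is the model of \cite{R} with the sparsity raised from $h^p$ to $\rho h$.

\paragraph{Assumptions on the dictionary.}
Fix $\delta\in(0,1)$ and $\kappa\ge1$. The matrix $A\in\R^{n\times h}$ is deterministic, and its $n$ singular values lie in $[1/\kappa,\kappa]$. Let $P=A^\top(AA^\top)^{-1}A$ be the projection onto its row space. We measure incoherence by
\[
\mu=\max_{i,j}\big|P_{ij}-\delta\,\mathbf 1_{i=j}\big|.
\]
Taking traces gives $|n/h-\delta|\le\mu$. For a tight frame with unit columns and $\delta=n/h$, we have $P=\delta A^\top A$, so $\mu$ is $\delta$ times the usual coherence. For a matrix with independent $N(0,1/n)$ entries and $n=\lfloor\delta h\rfloor$, the projection $P$ is uniformly distributed, and with high probability $\kappa=O(1)$ and $\mu=O(\sqrt{\log h/h})$.

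Throughout, $C$ and $c$ are positive constants that depend only on $L,\delta,\kappa$ and the law of $X$. They may change from line to line.

\section{Main Results}

Let $Z$ be a standard Gaussian independent of $X$, and let
\[
m(s)=\E\big(X-\E[X\mid X+Z/\sqrt s\,]\big)^2,\qquad m(0)=\Var X .
\]
Comparison with the best linear estimator gives $1/m(s)-s\ge1/\Var X$. Define
\begin{equation}\label{SE}
s_0=0,\qquad s_{\ell+1}=\frac{\delta}{1-\delta}\Big(\frac1{m(s_\ell)}-s_\ell\Big),
\end{equation}
and put $R_\ell=X+Z/\sqrt{s_\ell}$ for $\ell\ge1$. This is the state evolution of \cite{MYP,MP,RSF}.

\subsection{Recovery of the support by $L$ layers}

Suppose that neuron $j$ of layer $L$ is meant to signal whether $x_j\neq0$. With $\clip(u)=\min\{1,\max\{0,u\}\}$, define the \emph{support error} of the encoder as
\[
\mathcal S=\frac1h\sum_{j=1}^h\E\,\big|\mathbf 1_{x_j\ne0}-\clip(u_{L,j})\big|.
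\]
Let $\beta_L$ be the smallest error probability in deciding whether $X\ne0$ from the single number $R_L$.

\begin{theorem}\label{support}
Every encoder in $\N(L,\Lambda)$ has $\mathcal S\ge\beta_L-C\Lambda^C\mu^c$. Conversely, for every $\varepsilon>0$ there are $\Lambda$ and $\mu_0>0$, independent of $n,h,A$, such that if $\mu\le\mu_0$ then some ReLU encoder in $\N(L,\Lambda)$ has $\mathcal S\le\beta_L+\varepsilon$.
\end{theorem}

\subsection{The optimal error at depth $L$}

Write $\mathcal E(\hat x)=h^{-1}\E\|\hat x-x\|_2^2$, and set
\[
E_L=\delta/s_{L+1}.
\]

\begin{theorem}\label{main}\textbf{(The Main Theorem)}
There is an estimator $\hat x^\star=\hat x^\star(y)$ such that, for every $\Lambda\ge1$, every encoder in $\N(L,\Lambda)$ satisfies
\begin{equation}\label{maineq}
\mathcal E(\hat x)\ \ge\ E_L+\frac1{2h}\E\|\hat x-\hat x^\star\|_2^2-C\Lambda^C\mu^c .
\end{equation}
Conversely, for every $\varepsilon>0$ there are $\Lambda$ and $\mu_0>0$, independent of $n,h,A$, such that if $\mu\le\mu_0$ then some ReLU encoder in $\N(L,\Lambda)$ has $\mathcal E(\hat x)\le E_L+\varepsilon$.
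\end{theorem}

Thus $E_L$ is the optimal error at depth $L$ along any sequence of dictionaries with $\mu\to0$. If $\mu$ is polynomially small in $h$, the lower bounds persist for widths $h^{1+c'}$ and norms $h^{c'}$ with some $c'>0$. The middle term of \eqref{maineq} shows that the optimal encoder is essentially unique as a function.

\begin{corollary}\label{cor}
Let $\delta^\star=\sup_{s>0}s\,m(s)$.
\begin{enumerate}
\item[(a)] $E_1>E_2>\dots>0$. No constant-factor increase in width or norm can replace a layer.
\item[(b)] If $\delta<\delta^\star$, then $\inf_LE_L>0$.
\item[(c)] If $\delta>\delta^\star$ and the nonzero part of $X$ has a density, then as $L\to\infty$,
\[
\frac{E_{L+1}}{E_L}\to\vartheta:=\frac{\rho(1-\delta)}{\delta(1-\rho)}<1,\qquad \log\frac1{\beta_L}=\Theta\Big(\frac1{E_L}\Big).
\]
Hence, as $\varepsilon\to0$, the least $L$ with $E_L<\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log(1/\vartheta)$. The least $L$ with $\beta_L<\varepsilon$ is asymptotic to $\log\log(1/\varepsilon)/\log(1/\vartheta)$.
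\end{enumerate}
\end{corollary}

The number $\delta^\star$ is the known threshold of Bayes-optimal AMP \cite{KMSSZ}. Part (b) makes it a barrier for all encoders in our class, including in a range where $y$ determines $x$ (see Section~\ref{rec}).

\paragraph{Roadmap.}
Section~\ref{proxy} passes to a smooth proxy, defines the optimal network, and states the two lemmas on which the proofs rest. Sections~\ref{pfsupport}, \ref{pfmain} and \ref{rec} prove Theorem~\ref{support}, Theorem~\ref{main} and Corollary~\ref{cor}. The two lemmas are proved in the Appendix.

\section{A smooth proxy and the reference network}\label{proxy}

We may assume that $\mu$ is below a small constant. Otherwise the lower bounds hold with $\hat x^\star=0$ after enlarging $C$.

\paragraph{Smoothing.}
Let $\gamma>0$ be small. Write $X=\psi_0(g)$, where $g$ is a standard Gaussian and $\psi_0:\R\to[0,b]$ is nondecreasing. Truncate the argument of $\psi_0$ at $\pm2\sqrt{\log(1/\gamma)}$, and convolve with a smooth bump of radius $\gamma^2$. The result is a smooth nondecreasing $\psi:\R\to[0,b]$ that is constant on each side of an interval $[-G,G]$ and satisfies
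\[
\|\psi(g)-X\|_{L^2}\le2b\gamma,\qquad e^{G^2/2}+|\psi'|+|\psi''|\le C\gamma^{-4}.
\]
Also convolve every activation of the given encoder with a bump of radius $\gamma$. This moves it by at most $\gamma$, keeps it $1$-Lipschitz, and gives $|\sigma''|\le C/\gamma$. We refer to the smoothed code and encoder as the \emph{proxy}.

By the bounds on widths and norms, passing to the proxy moves every layer and the output by at most $C\Lambda^C\gamma\sqrt h$ in $L^2$. It also changes $s_1,\dots,s_{L+1}$ and $\beta_L$ by $O(\gamma)$, as we now check. The posterior mean $\eta(r)=\E[X\mid X+Z/\sqrt s=r]$ has derivative $s$ times the posterior variance, so it is $sb^2$-Lipschitz. Using the posterior mean of one model as an estimator in the other shows that $\sqrt{m(s)}$ is locally Lipschitz in $s>0$ and in $X\in L^2$, among variables with values in $[0,b]$. The claim for $s_\ell$ follows by induction. Next, let $\chi(t)=\min\{1,t/a\}$ and let $\varphi_L$ be the $N(0,1/s_L)$ density. For either model, put
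\begin{equation}\label{beta}
\beta_L=\E\min\{\bar\chi(R_L),1-\bar\chi(R_L)\}=\frac12-\frac12\int\big|\E[(1-2\chi(X))\varphi_L(r-X)]\big|\,dr,
\end{equation}
where $\bar\chi(r)=\E[\chi(X)\mid R_L=r]$. For the original $X$ this agrees with the earlier definition, and the last expression is locally Lipschitz in $s_L$ and $X$.

\emph{Unless stated otherwise, all symbols in Sections~\ref{proxy}--\ref{pfmain} and the Appendix now refer to the proxy.} Thus $x=\psi(g)$ coordinatewise, with $g\sim N(0,I_h)$.

We write $U\lesssim V$ for $U\le C(\Lambda/\gamma)^CV$. A quantity is \emph{small} if its absolute value is $\lesssim\mu^c$. A matrix $M$ with $h$ columns is \emph{negligible} if $\|M\|_F/\sqrt h$ is small. The exponents will not depend on $\gamma$. At the end we take $\gamma=\mu^{c_0}$, with $c_0\le1/2$ so small that every small quantity in the proof, and every smoothing error, is at most $C\Lambda^C\mu^c$.

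The same reduction covers supports of fixed size. Such a code can be coupled to the independent one at $L^2$ distance $Ch^{1/4}$. This is at most $C\gamma\sqrt h$, because $\sum_{i\neq j}P_{ij}^2=P_{jj}(1-P_{jj})$ forces $\mu\ge ch^{-1/2}$.

\paragraph{The reference network.}
Put $m_\ell=m(s_\ell)$ and $v_\ell=(1/m_\ell-s_\ell)^{-1}$, so that
\[
s_{\ell+1}v_\ell=\delta/(1-\delta),\qquad E_L=(1-\delta)v_L.
\]
For $\ell\ge1$, let
\[
\eta_\ell(r)=\E[X\mid R_\ell=r],\qquad f_\ell(r)=v_\ell\big(\eta_\ell(r)/m_\ell-s_\ell r\big).
\]
The first two derivatives of $\eta_\ell$ are multiples of posterior cumulants, so $|f_\ell'|+|f_\ell''|\le C$, independently of $\gamma$. Since $\E\eta_\ell'(R_\ell)=s_\ell m_\ell$, we have
\begin{equation}\label{divfree}
\E f_\ell'(R_\ell)=0 .
\end{equation}
Let $Q=P/\delta-I$. This matrix is symmetric, has norm at most $1/\delta$, and has entries at most $\mu/\delta$ in absolute value. Starting from $p_0=\E x$, define
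\begin{equation}\label{ref}
r_\ell=Px/\delta-Qp_{\ell-1},\qquad p_\ell=f_\ell(r_\ell)-\E f_\ell(r_\ell)+\E x,\qquad \hat x^\star=Px+(I-P)p_L .
\end{equation}
Since $Px=A^\top(AA^\top)^{-1}y$, this is an encoder in $\N(L,C)$. The expectations in it are fixed biases.

It can be converted into a ReLU encoder. The function $\eta_\ell$ is bounded, monotone and Lipschitz. So for any $\varepsilon'\in(0,1)$, the function $f_\ell$ is uniformly within $\varepsilon'$ of a constant plus a combination of $O(1/\varepsilon')$ ReLUs with bounded coefficients. Merge these coefficients into the next linear map, and carry $Px$ forward as $\ReLU(Px)-\ReLU(-Px)$. The resulting network lies in $\N(L,C/\varepsilon')$, and on every input it computes each $r_\ell$ and $\hat x^\star$ to within $C\varepsilon'\sqrt h$.

The analysis uses the centered vectors
\[
w_\ell=(x-p_\ell)/v_\ell\quad(\ell\ge0),\qquad z_\ell=r_\ell-x=v_{\ell-1}Qw_{\ell-1}\quad(\ell\ge1).
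\]
From the definition of $f_\ell$,
\begin{equation}\label{wsplit}
w_\ell=\frac{x-\eta_\ell(r_\ell)}{m_\ell}+s_\ell z_\ell+\text{a constant vector}.
\end{equation}

\paragraph{The two lemmas.}
Run the given encoder and the reference network side by side. That is, put $\Phi_0=Px$ and $\Phi_t=(Px,p_t,u_t)$ for $1\le t\le L$. Absorbing biases into activations and reusing the letters $W_t,\sigma_t$, we have $\Phi_t=\sigma_t(W_t\Phi_{t-1})$. Here $\|W_t\|,|\sigma_t'|,|\sigma_t''|\lesssim1$, and the widths are $\lesssim h$. Let $J_t=\partial\Phi_t/\partial x$. The network sees $x$ only through $Px$, so
\begin{equation}\label{JP}
J_tP=J_t .
\end{equation}
A \emph{probe of level $\ell$} is a random variable $H=\sigma(\langle d,\Phi_t\rangle)$, where $t<\ell$, $\|d\|_2\le1$, and $\sigma$ is $C^1$ with $|\sigma'|\le1$. Each coordinate of $\Phi_\ell$ and of $r_\ell$ is such a probe, up to a factor $\lesssim1$. We write $\partial_j=\partial/\partial x_j$.

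The first lemma says that, for most $j$, the coordinate $r_{\ell,j}$ behaves like $x_j$ plus Gaussian noise, and that no probe adds information about $x_j$ to it.

\begin{lemma}\label{local}
For each $1\le\ell\le L$ there are numbers $\alpha_1,\dots,\alpha_h\ge0$, with $h^{-1}\sum_j\alpha_j^2$ small, such that the following hold for every $j$ and every probe $H$ of level $\ell$.
\begin{enumerate}
\item[(i)] If $\theta:[0,b]\times\R\to\R$ is $1$-Lipschitz, then $|\E\theta(x_j,r_{\ell,j})-\E\theta(X,R_\ell)|\lesssim\alpha_j$.
\item[(ii)] If $\theta:[0,b]\to[-1,1]$ is continuous and $\bar\theta(r)=\E[\theta(X)\mid R_\ell=r]$, then
\[
|\Cov(\theta(x_j)-\bar\theta(r_{\ell,j}),H)|\lesssim\alpha_j.
\]
\item[(iii)] $|\Cov(H,w_{\ell,j})-\E\partial_jH|\lesssim\alpha_j$ and $|\Cov(x_j,w_{\ell,j})-1|\lesssim\alpha_j$.
\end{enumerate}
\end{lemma}

The second lemma says that, against the first $\ell$ layers, $w_\ell$ obeys an integration by parts formula at the level of matrices.

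\begin{lemma}\label{global}
For $0\le t\le\ell\le L$, the matrix $\Delta_{t,\ell}=\E[\Phi_tw_\ell^\top]-\E J_t$ is negligible.
\end{lemma}

Both lemmas are proved in Appendix~\ref{induction}, by a joint induction on $\ell$.

\section{No neuron is better than the scalar channel (Proof of Theorem~\ref{support})}\label{pfsupport}

Absorb $\clip$ into the last activation before smoothing, and let $H_j\in[0,1]$ be the resulting $j$th neuron. Up to smoothing errors, $\mathcal S$ is the average over $j$ of
\[
\E\big[\chi(x_j)+(1-2\chi(x_j))H_j\big].
\]
Both $\chi$ and $\bar\chi$ are $C$-Lipschitz. By Lemma~\ref{local}(i) and (ii), replacing $\chi(x_j)$ with $\bar\chi(r_{L,j})$ changes this expectation by $\lesssim\alpha_j$. After the replacement, the integrand is at least $\min\{\bar\chi(r_{L,j}),1-\bar\chi(r_{L,j})\}$. By Lemma~\ref{local}(i) and \eqref{beta}, the mean of this minimum differs from $\beta_L$ by $\lesssim\alpha_j$. Averaging over $j$ proves the lower bound.

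For the converse, consider the original law of $X$. Its nonzero values are positive, so the likelihood ratio of $X\ne0$ against $X=0$ is increasing in $R_L$. The optimal test is therefore $\mathbf 1_{R_L>r^\star}$ for some $r^\star$. Since $R_L$ has a bounded density, the test $\clip((R_L-r^\star)/\varepsilon_1)$ has error at most $\beta_L+C\varepsilon_1$.

Use the first $L-1$ layers of the ReLU reference network with $\varepsilon'=\varepsilon_1^2$, and let layer $L$ be $\ReLU((r_L-r^\star)/\varepsilon_1)$. Apply Lemma~\ref{local}(i), with the zero network as the given encoder, and undo the smoothing. This gives $\mathcal S\le\beta_L+C\varepsilon_1+C\mu^c/\varepsilon_1$. Choose first $\varepsilon_1$ and then $\mu_0$ sufficiently small. \qed

\section{Optimality of the reference network (Proof of Theorem~\ref{main})}\label{pfmain}

The error of the reference network is $x-\hat x^\star=v_L(I-P)w_L$, which has mean zero. We show that it is nearly orthogonal to everything that can be read off layer $L$. Let $F=W\Phi_L+F_0\in\R^h$, where $F_0$ is constant and $\|W\|\lesssim1$. By \eqref{JP}, $J_L(I-P)=0$. Hence
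\begin{equation}\label{orth}
\frac1h\big|\E\langle F,x-\hat x^\star\rangle\big|=\frac{v_L}h\big|\tr\big(W\Delta_{L,L}(I-P)\big)\big|\lesssim\frac{\|\Delta_{L,L}\|_F}{\sqrt h},
\end{equation}
and this is small by Lemma~\ref{global}.

Take $F=\hat x^\star$ in \eqref{orth}. Up to a small error, $\mathcal E(\hat x^\star)$ then equals
\[
\frac1h\E\langle x,x-\hat x^\star\rangle=\frac{v_L}h\Big(\sum_j\Cov(x_j,w_{L,j})-\tr(P+\Delta_{0,L})\Big).
\]
By Lemma~\ref{local}(iii) and Lemma~\ref{global}, this is $(1-\delta)v_L=E_L$ up to a small error. Taking the zero network as the given encoder and undoing the smoothing gives $|\mathcal E(\hat x^\star)-E_L|\le C\mu^c$ in the original model. The ReLU conversion of Section~\ref{proxy} now proves the second assertion of the theorem.

Next take $F=\hat x-\hat x^\star$ in \eqref{orth}, and write $\mathcal D=h^{-1}\E\|\hat x-\hat x^\star\|_2^2$. Expanding the square shows that, for the proxy,
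\[
\mathcal E(\hat x)=E_L+\mathcal D+\text{a small error}.
\]
Undoing the smoothing changes $\sqrt{\mathcal E(\hat x)}$ and $\sqrt{\mathcal D}$ by at most $\omega=C\Lambda^C\gamma$. If $\omega\le1/4$, apply the inequality $(t-\omega)_+^2\ge(1-\omega)t^2-\omega$ to each of them. Since $(1-\omega)^2\ge1/2$, this gives \eqref{maineq}. If $\omega>1/4$, then \eqref{maineq} follows from $\mathcal E(\hat x)\ge\mathcal D/2-\mathcal E(\hat x^\star)$ after enlarging $C$. \qed

\section{Behaviour of the recursion (Proof of Corollary~\ref{cor})}\label{rec}

Here $X$ has its original law. We use two published facts. First, $m$ is continuous on $[0,\infty)$, and $m'(s)=-\E[\Var(X\mid X+Z/\sqrt s)^2]$ for $s>0$ \cite{GWSV}. Second, if $X$ is a mixture of a discrete law and an absolutely continuous law, the latter with weight $\rho$, then $s\,m(s)\to\rho$ as $s\to\infty$ \cite{WV}.

Write \eqref{SE} as $s_{\ell+1}=\Gamma(s_\ell)$. The posterior variance is $\eta'/s$. It is positive, and it is not constant because $\eta$ is bounded. Jensen's inequality gives $-m'>m^2$, so $\Gamma$ is strictly increasing. As $s_1>s_0$, part (a) follows.

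We have $\Gamma(s)>s$ exactly when $s\,m(s)<\delta$. If $\delta<\delta^\star$, then $\Gamma(\bar s)\le\bar s$ for some $\bar s$, and so $s_\ell\le\bar s$ for all $\ell$. This proves (b).

If $\delta>\delta^\star$, then $\Gamma$ has no fixed point, so $s_\ell\to\infty$. Under the assumption of (c),
\[
\frac{s_{\ell+1}}{s_\ell}=\frac{\delta}{1-\delta}\Big(\frac1{s_\ell m(s_\ell)}-1\Big)\to\frac1\vartheta,
\]
and $\vartheta<1$ because $\delta>\delta^\star\ge\rho$. Finally,
\[
2\min\{\rho,1-\rho\}\,\mathbb P\big(Z>b\sqrt{s_L}/2\big)\le\beta_L\le e^{-a^2s_L/8}.
\]
The upper bound comes from thresholding at $a/2$. The lower bound comes from revealing the value that $X$ takes if it is nonzero. This proves (c). \qed

\medskip
Fix the law of the nonzero values and let $\rho\to0$. For fixed $s$ the posterior mean tends to $0$ pointwise, so $\liminf m(s)/\rho\ge a^2$. Thus $\delta^\star/\rho\to\infty$, and the range $2\rho<\delta<\delta^\star$ is nonempty for small $\rho$. In this range, with a Gaussian dictionary, $x$ is with high probability the unique sparsest solution of $Ax=y$, yet part (b) applies.

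For the example in the introduction, the estimator $(R-1/\sqrt s)_+$, where $R=X+Z/\sqrt s$, shows that $\delta^\star\le2\rho+\E(Z-1)_+^2<0.28$. So (c) applies with $\delta=1/2$ and $\vartheta=1/9$.

\section{Conclusion}

We have answered the question of how much deeper encoders help in sparse coding, for proportional sparsity and networks of linear width with bounded layers. \textbf{Each layer is worth exactly one step of the recursion \eqref{SE}, whatever the activations and however the weights are found.}

The theorems concern what an encoder can represent. They do not show that gradient descent reaches the optimum, although \eqref{maineq} identifies the function learned by any method that does. The exponent $c$ deteriorates with $L$, so the statements about large depth are made after the limit $\mu\to0$. We also prove nothing about networks whose widths or norms are large powers of $h$. It would be interesting to find the smallest width at which depth $L$ can beat $E_L$, and to extend the results to codes with correlated supports.

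\appendix
\section*{Appendix}

\section{Spread-out perturbations stay spread out}

We write $\nabla$ for the derivative in $g$ and $\nabla_x$ for the derivative in $x$. For a function $T$ of $g$, let
\[
(\mathcal MT)(g)=\int_0^1\E_{g'}\,T\big(tg+\sqrt{1-t^2}\,g'\big)\,dt,
\]
where $g'$ is an independent copy of $g$. We use three standard facts about scalar $C^1$ functions of $g$ whose gradients grow at most polynomially \cite{NP,Pis}:
\begin{equation}\label{gauss}
\Var F\le\E\|\nabla F\|_2^2,\qquad \E|F-\E F|^4\le C\,\E\|\nabla F\|_2^4,\qquad \Cov(F,F')=\E\langle\nabla F,\mathcal M\nabla F'\rangle .
\end{equation}
Let $\|M\|_{S_4}=\|MM^\top\|_F^{1/2}$ be the Schatten $4$-norm. For a random vector $T=T(g)$ that is $C^1$ with bounded derivative, define
\[
[T]=\big(\E\|\nabla T\|_{S_4}^4\big)^{1/4},\qquad \|T\|_*=\big(\E\|T\|_4^4\big)^{1/4}+[T].
\]
A vector of Euclidean length one can have tiny $\|\cdot\|_*$ norm if its mass is spread over many coordinates.

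\begin{lemma}\label{rules}
\begin{enumerate}
\item[(a)] For deterministic $W$ and $d$, we have $[WT]\le\|W\|[T]$, $\Var\langle d,T\rangle\le\|d\|_2^2[T]^2$, and
\[
\|WT\|_*\le C\|W\|\big([T]+\|\E T\|_2\big).
\]
\item[(b)] If $D=\diag(\phi_i(U_i))$, where $\|\nabla U\|\lesssim1$ everywhere and $|\phi_i|,|\phi_i'|\lesssim1$, then $\|DT\|_*\lesssim\|T\|_*$.
\item[(c)] $\|\mathcal MT\|_*\le\|T\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\|WM\|_{S_4}\le\|W\|\|M\|_{S_4}$. The second follows from \eqref{gauss} and $\|M\|\le\|M\|_{S_4}$. The rows $M_i$ of any matrix satisfy $\sum_i\|M_i\|_2^4=\sum_i(MM^\top)_{ii}^2\le\|M\|_{S_4}^4$. Applying the fourth moment bound of \eqref{gauss} to each coordinate therefore gives $\E\|WT-\E WT\|_4^4\le C[WT]^4$. Also $\|\E WT\|_4\le\|W\|\|\E T\|_2$.

(b) We have $\nabla(DT)=D\nabla T+\diag(\phi_i'(U_i)T_i)\nabla U$. The $S_4$ norm of a diagonal matrix is the $\ell_4$ norm of its diagonal.

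(c) Differentiate under the integral and use Jensen's inequality.
\end{proof}

Define the random $h\times h$ matrices
\[
\Xi_\ell=\mathcal M(\nabla w_\ell)^\top,\qquad K_\ell=\diag(\psi'(g))\,\Xi_\ell .
\]
Their operator norms are $\lesssim1$. By \eqref{gauss} and the chain rule, for deterministic $d\in\R^h$,
\begin{equation}\label{ibp}
\E[F\langle d,w_\ell\rangle]=\E\langle\nabla F,\Xi_\ell d\rangle,\qquad \Delta_{t,\ell}=\E[J_t(K_\ell-I)].
\end{equation}
In particular $\|\Delta_{t,\ell}\|\lesssim1$. Let $D_t=\diag(f_t'(r_t))$, and for $1\le t\le\ell$ let
\[
\Pi_{t,\ell}=D_tQD_{t+1}Q\cdots QD_\ell,\qquad\text{so that }\Pi_{\ell,\ell}=D_\ell .
\]
For $\ell\ge0$, put
\[
N_\ell(d)=\|d\|_4+\sum_{t=1}^\ell\|\E[\Pi_{t,\ell}]\,d\|_2 .
\]

\begin{lemma}\label{prop}
Let $0\le\ell\le L$ and let $d\in\R^h$ be deterministic.
\begin{enumerate}
\item[(a)] Each of the vectors $\Pi_{t,\ell}d$, $\nabla_x\langle d,w_\ell\rangle$, $\Xi_\ell d$ and $K_\ell d$ has $\|\cdot\|_*\lesssim N_\ell(d)$.
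\item[(b)] Let $T=(K_\ell-I)d$. Then $[J_0T]\lesssim N_\ell(d)$, and for $1\le t\le\ell$,
\[
\|J_tT\|_*\lesssim N_\ell(d)+\sum_{i<t}\|\Delta_{i,\ell}\,d\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|d\|_*=\|d\|_4$ and $\Pi_{t,\ell}d=D_tQ\,\Pi_{t+1,\ell}d$. Lemma~\ref{rules}(a) and (b) give the first bound by downward induction on $t$. Differentiating \eqref{ref} gives
\[
v_\ell\nabla_x\langle d,w_\ell\rangle=d-\sum_{t=1}^\ell(-1)^{\ell-t}\,\delta^{-1}P\,\Pi_{t,\ell}d,
\]
so the second bound follows from Lemma~\ref{rules}(a). Multiplying this gradient by $\diag(\psi'(g))$ and applying $\mathcal M$ produces $\Xi_\ell d$. One more such multiplication produces $K_\ell d$. Lemma~\ref{rules}(b) and (c) cover these steps.

(b) Since $d$ is deterministic, $[J_0T]\le[T]=[K_\ell d]\lesssim N_\ell(d)$. For $t\ge1$,
\[
J_tT=\diag\big(\sigma_t'(W_t\Phi_{t-1})\big)\,W_tJ_{t-1}T,
\]
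and $\E J_{t-1}T=\Delta_{t-1,\ell}d$ by \eqref{ibp}. Lemma~\ref{rules}(a) and (b) give $\|J_tT\|_*\lesssim[J_{t-1}T]+\|\Delta_{t-1,\ell}d\|_2$. Now induct on $t$.
\end{proof}

The bound on layer $t$ in part (b) involves only the matrices $\Delta_{i,\ell}$ with $i<t$. This is what lets each step of the next induction gain a layer.

\section{The induction over depth (Proof of Lemmas~\ref{local} and~\ref{global})}\label{induction}

We prove the following statement for $\ell=0,\dots,L$, and obtain Lemma~\ref{local} along the way.
\begin{quote}
$(\mathrm I_\ell)$: The matrices $\Delta_{t,\ell}$ $(0\le t\le\ell)$ and $\E\Pi_{t,\ell}$ $(1\le t\le\ell)$ are negligible.
\end{quote}
For $\ell=0$ we have $w_0=(x-\E x)/\Var X$, so $\Delta_{0,0}=P-P=0$. Now let $\ell\ge1$ and assume $(\mathrm I_{\ell-1})$. We drop the index $\ell$ from $s,m,\eta,f,r,z,R$.

\subsection{Moving the noise has the same effect as moving the signal}

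Let $e_j$ be the $j$th basis vector and $q_j=\frac{\delta}{1-\delta}Qe_j$. Then
\[
sz_j=\langle q_j,w_{\ell-1}\rangle,\qquad J_tq_j=J_te_j,\qquad \|q_j\|_4\le\big(\|q_j\|_\infty\|q_j\|_2\big)^{1/2}\le C\sqrt\mu .
\]
The middle identity follows from \eqref{JP}. Define
\[
\alpha_j=N_{\ell-1}(q_j)+\sum_{t<\ell}\|\Delta_{t,\ell-1}\,q_j\|_2 .
\]
For any matrix $M$ we have $\sum_j\|Mq_j\|_2^2\le C\|M\|_F^2$. So $h^{-1}\sum_j\alpha_j^2$ is small by $(\mathrm I_{\ell-1})$.

Fix $j$. Write $F\approx F'$ if $\|F-F'\|_{L^2}\lesssim\alpha_j$, and let $\partial_\xi F=\langle\nabla F,\Xi_{\ell-1}q_j\rangle$. The operator $\partial_\xi$ obeys the chain and product rules, and \eqref{ibp} gives the exact identity
\begin{equation}\label{zibp}
\E[sz_jF]=\E\,\partial_\xi F .
\end{equation}
We claim that
\begin{equation}\label{three}
\partial_\xi g_j\approx0,\qquad \partial_jz_j\approx0,\qquad \partial_\xi H\approx\partial_jH\ \text{ for every probe $H$ of level $\ell$}.
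\end{equation}
The first two quantities are single coordinates of $\Xi_{\ell-1}q_j$ and of $s^{-1}\nabla_x\langle q_j,w_{\ell-1}\rangle$, so Lemma~\ref{prop}(a) bounds them. For the third, let $H=\sigma(\langle d,\Phi_t\rangle)$ with $t<\ell$, and let $T=(K_{\ell-1}-I)q_j$. Because $J_tq_j=J_te_j$,
\[
\partial_\xi H-\partial_jH=\sigma'(\langle d,\Phi_t\rangle)\,\langle d,J_tT\rangle .
\]
By Lemma~\ref{rules}(a), the $L^2$ norm of this is at most $\|\Delta_{t,\ell-1}q_j\|_2+[J_tT]$. That is $\lesssim\alpha_j$ by Lemma~\ref{prop}(b), which proves \eqref{three}.

The variable $r_j=x_j+z_j$ is a multiple of a probe. Hence \eqref{three} also gives
\begin{equation}\label{four}
\partial_\xi x_j\approx0,\qquad \partial_\xi r_j\approx\partial_jr_j\approx1,\qquad \partial_\xi z_j\approx1 .
\end{equation}

\subsection{Proof of Lemma~\ref{local}}

\paragraph{Part (i).}
By approximation we may assume that $\theta$ is smooth. For each $u\in[0,b]$, let $\phi(u,\cdot)$ be the bounded solution of Stein's equation
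\[
\phi_z(u,z)-sz\,\phi(u,z)=\theta(u,u+z)-\E\theta(u,u+Z/\sqrt s),
\]
where subscripts on $\phi$ denote partial derivatives. The standard bounds \cite[Lemma 2.4]{CGS} say that a Lipschitz right side gives a bounded solution with bounded derivative, and that a bounded right side gives a bounded solution. Apply the first to this equation and the second to its $u$-derivative. This yields $|\phi|+|\phi_z|+|\phi_u|\le C$. By \eqref{zibp} and \eqref{four},
\[
\E[sz_j\phi(x_j,z_j)]=\E[\phi_z\,\partial_\xi z_j+\phi_u\,\partial_\xi x_j]\approx\E\phi_z(x_j,z_j).
\]
Since $x_j$ has the law of $X$, part (i) follows.

\paragraph{Part (ii).}
For real $u$ and $r$, let $V(u,r)=u^2/2+s(r-\psi(u))^2/2$. In the scalar model $X=\psi(g)$, the conditional density of $g$ given $R=r$ is proportional to $e^{-V(\cdot,r)}$. Define
\[
\phi(u,r)=\int_u^\infty\big(\theta(\psi(t))-\bar\theta(r)\big)\,e^{V(u,r)-V(t,r)}\,dt .
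\]
Then
\begin{equation}\label{stein2}
V_u\phi-\phi_u=\theta(\psi(u))-\bar\theta(r).
\end{equation}

We first bound $\phi$. The integral over the whole line vanishes, so $\phi$ also equals minus the integral over $(-\infty,u]$. For each $(u,r)$, one of the two half-lines $I$ with endpoint $u$ satisfies
\[
\int_Ie^{V(u,r)-V(t,r)}\,dt\lesssim\frac1{1+|u|}.
\]
If $|u|\ge G$, take the outer half-line, on which $\psi$ is constant, and use the Gaussian tail bound. If $|u|<G$, take a half-line on which $|r-\psi(t)|\ge|r-\psi(u)|$. One exists because $\psi$ is monotone, and the integral over it is at most $\sqrt{2\pi}\,e^{G^2/2}\lesssim1/(1+G)$.

The $r$-derivative of $V(u,r)-V(t,r)$ is $s(\psi(t)-\psi(u))$, and $\bar\theta'(r)=s\Cov(\theta(X),X\mid R=r)$. Both are bounded by $C$. Using at each point the representation of $\phi$ given by $I$, and then \eqref{stein2}, we obtain
\[
|\phi|+|\phi_r|\lesssim\frac1{1+|u|},\qquad |\phi_u|\lesssim1+|r| .
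\]

We may assume $\E H=0$. Then $H$ and $r_j$ have fourth moments $\lesssim1$ by \eqref{gauss}. Evaluate $\phi$ at $(g_j,r_j)$ and $\psi'$ at $g_j$. Ordinary Gaussian integration by parts in $g_j$ gives the first line below, and \eqref{zibp} gives the second:
\begin{align*}
\E[g_j\phi H]&=\E\big[\phi_uH+\psi'\cdot(\phi_rH\,\partial_jr_j+\phi\,\partial_jH)\big],\\
\E[sz_j\psi'\phi H]&=\E\big[(\psi'\phi)_uH\,\partial_\xi g_j+\psi'\cdot(\phi_rH\,\partial_\xi r_j+\phi\,\partial_\xi H)\big].
\end{align*}
Subtract them, noting that $V_u(g_j,r_j)=g_j-sz_j\psi'(g_j)$. By \eqref{three}, \eqref{four} and the Cauchy--Schwarz inequality, $\E[(V_u\phi-\phi_u)H]\approx0$. By \eqref{stein2}, this is part (ii).

\paragraph{Part (iii).}
By \eqref{wsplit} and \eqref{zibp},
\[
\Cov(F,w_{\ell,j})=\frac1m\Cov\big(F,x_j-\eta(r_j)\big)+\E\,\partial_\xi F .
\]
For $F=H$, the first term is $\approx0$ by (ii), and the second is $\approx\E\partial_jH$ by \eqref{three}. For $F=x_j$, the second term is $\approx0$ by \eqref{four}, and the first is $\approx\Cov(X,X-\eta(R))/m=1$ by (i). \qed

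\subsection{Proof of $(\mathrm I_\ell)$ and of Lemma~\ref{global}}

\paragraph{Bounding $\E\Pi_{t,\ell}$.}
By Lemma~\ref{local}(i) and \eqref{divfree}, $|\E f'(r_j)|\lesssim\alpha_j$. So $\E\Pi_{\ell,\ell}=\E D_\ell$ is negligible. For $t<\ell$, the $j$th column of $\Pi_{t,\ell}$ is $f'(r_j)Y$, where $Y=\Pi_{t,\ell-1}Qe_j$. Here $\|Y\|_2\lesssim1$, and $[Y]\lesssim\alpha_j$ by Lemma~\ref{prop}(a). For every unit vector $d$, Lemma~\ref{rules}(a) gives
\[
\big|\E[f'(r_j)\langle d,Y\rangle]\big|\le|\E f'(r_j)|\,\|\E Y\|_2+C[Y]\lesssim\alpha_j .
\]
Thus column $j$ of $\E\Pi_{t,\ell}$ has Euclidean norm $\lesssim\alpha_j$, and the matrix is negligible.

\paragraph{Bounding $\Delta_{t,\ell}$ for $t<\ell$.}
For every unit vector $d$, the variable $\langle d,\Phi_t\rangle$ is a probe of level $\ell$. Lemma~\ref{local}(iii) gives $\|\Delta_{t,\ell}e_j\|_2\lesssim\alpha_j$, so $\Delta_{t,\ell}$ is negligible.

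\paragraph{Bounding $\Delta=\Delta_{\ell,\ell}$.}
In layer $\ell$ we can apply Lemma~\ref{local}(iii) only to single neurons, which gives $|\Delta_{ij}|\lesssim\alpha_j$. Let $d_1,\dots,d_{h'}\in\R^h$ be the rows of $\Delta$, where $h'\lesssim h$. Since $\|\Delta\|\lesssim1$,
\begin{equation}\label{l4}
\sum_i\|d_i\|_4^4=\sum_{i,j}\Delta_{ij}^4\lesssim\sum_j\alpha_j^2\|\Delta e_j\|_2^2\lesssim\sum_j\alpha_j^2 .
\end{equation}
Stack the matrices $\E\Pi_{t,\ell}$ $(t\le\ell)$ and $\Delta_{t,\ell}$ $(t<\ell)$ into one matrix $B$ with $h$ columns. We have just shown that $B$ is negligible. By \eqref{ibp}, Jensen's inequality and Lemma~\ref{prop}(b) with $t=\ell$, every deterministic $d$ satisfies
\[
\|\Delta d\|_4\le\|J_\ell(K_\ell-I)d\|_*\lesssim\|d\|_4+\|Bd\|_2 .
\]
Apply this to the rows of $\Delta$ itself. Since $\|d_i\|_2^2=(\Delta d_i)_i\le\|\Delta d_i\|_4$, summing over $i$ and using H\"older's inequality gives
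\[
\|\Delta\|_F^2\lesssim\sum_i\|d_i\|_4+\sum_i\|Bd_i\|_2\le(h')^{3/4}\Big(\sum_i\|d_i\|_4^4\Big)^{1/4}+\sqrt{h'}\,\|B\Delta^\top\|_F .
\]
Together with \eqref{l4} and $\|B\Delta^\top\|_F\lesssim\|B\|_F$, this yields
\[
\frac{\|\Delta\|_F^2}h\lesssim\Big(\frac1h\sum_j\alpha_j^2\Big)^{1/4}+\frac{\|B\|_F}{\sqrt h}.
\]
The right side is small, so $\Delta$ is negligible. This proves $(\mathrm I_\ell)$ and completes the induction. \qed

\end{document}
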